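\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\I}{\mathcal I}
\newcommand{\T}{\mathcal T}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}

\title{The inertia of thresholded positive definite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guillot and Rajaratnam proved that zeroing the off-diagonal entries outside a graph $G$ always preserves positive definiteness exactly when $G$ is a disjoint union of complete graphs. We study how many positive eigenvalues can be lost otherwise. Let $\tau$ be the least number of vertices whose deletion turns $G$ into such a union. For chordal $G$, we show that a thresholded real positive definite matrix can have exactly $a$ negative and $z$ zero eigenvalues if and only if $a+z\le\tau$. For arbitrary $G$, this condition is necessary, the condition $a+z\le\lceil\tau/3\rceil$ is sufficient, and the constant $1/3$ in the latter is optimal. We also classify the graphs for which at most one eigenvalue can be lost. Finally, when the initial matrices have a prescribed zero pattern, we show that the largest possible loss and the corresponding deletion number are polynomially related, independently of the dimension.
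\end{abstract}

\noindent{\small{\em AMS subject classification}: Primary: 15B48, Secondary: 15A18, 05C50, 05C83}

\section{Introduction}

Covariance matrices are often regularized by replacing some of their off-diagonal entries with zeros \cite{BL}. The outcome need not be a covariance matrix. Each of its negative eigenvalues is a direction of negative estimated variance, and the number of nonpositive eigenvalues is the least rank of a symmetric correction that restores positive definiteness. It is therefore useful to know how large this number can be for a given pattern of zeros.

Let $G$ be a graph on $\{1,\dots,n\}$. For a real symmetric matrix $A$, the \emph{thresholded matrix} $A_G$ agrees with $A$ on the diagonal and on the edges of $G$, and is zero elsewhere. The main theorem of Guillot and Rajaratnam \cite[Theorem 3.1]{GR} says that $A_G>0$ for all $A>0$ if and only if $G$ is a \emph{cluster graph}, that is, a disjoint union of complete graphs. Subsequent work concerns entrywise functions, including soft-thresholding (see \cite{GR2,GKR,DP}). Negative eigenvalues have been counted for entrywise functions \cite{BGKP}, for optimal completions of partial matrices \cite{BC}, and for matrices whose principal submatrices of a given size are positive semidefinite \cite{BDMS,ABDLR}. To our knowledge, they have not been counted for the map $A\mapsto A_G$.

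The proof in \cite{GR} locates one induced path on three vertices. Disjoint paths of this kind each produce a negative eigenvalue, but they do not account for all of them. For example, let $G$ be a triangle with a pendant edge at each vertex, and let $J$ denote an all-ones matrix. Any two induced three-vertex paths of $G$ intersect. Yet
\[
J_G=\begin{pmatrix}J_3&I_3\\ I_3&I_3\end{pmatrix}
\]
has Schur complement $J_3-I_3$, so $(J+\epsilon I)_G$ has two negative eigenvalues for small $\epsilon>0$.

Write $n_-(M)$ and $n_0(M)$ for the numbers of negative and zero eigenvalues of $M$, and put
\[
\I(G)=\{(n_-(A_G),n_0(A_G)):A>0\},\qquad
\T_k=\{(a,z)\in\mathbb Z_{\ge0}^2:a+z\le k\}.
\]
Let $\tau(G)$ be the least number of vertices whose deletion leaves a cluster graph. Our main result is the following.

\begin{theorem}\label{main}
\leavevmode
\begin{enumerate}
\item For every graph $G$, we have $\T_{\lceil\tau(G)/3\rceil}\subseteq\I(G)\subseteq\T_{\tau(G)}$.
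\item For every $c>1/3$, there are graphs $G$ with $\tau(G)$ arbitrarily large and $\T_{c\tau(G)}\not\subseteq\I(G)$.
\item For every chordal graph $G$, we have $\I(G)=\T_{\tau(G)}$.
\end{enumerate}
\end{theorem}

The theorem of \cite{GR} is the statement that $\I(G)=\{(0,0)\}$ exactly when $\tau(G)=0$. Part (1) follows quickly from its proof and interlacing. The substance lies in parts (2) and (3), which show that both inclusions are optimal. Part (3) determines all inertias produced by banding (Corollary \ref{band}). It also leads to a classification of all graphs, chordal or not, that lose at most one eigenvalue (Theorem \ref{one}).

Guillot and Rajaratnam extended their theorem to the cone $\PP_G=\{A>0:A=A_G\}$. If $H$ is a spanning subgraph of $G$, then $A_H>0$ for all $A\in\PP_G$ if and only if the components of $H$ are induced subgraphs of $G$ \cite[Theorem 3.3]{GR}. Let $\tau(H,G)$ be the least number of vertices that must be deleted from both graphs for this condition to hold. Put
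\[
\I(H,G)=\{(n_-(A_H),n_0(A_H)):A\in\PP_G\},\qquad
\nu(H,G)=\max_{(a,z)\in\I(H,G)}(a+z),
\]
and write $\nu(G)=\nu(G,K_n)$.

\begin{theorem}\label{sparse}
There is an absolute constant $C$ such that, for every graph $G$ and every spanning subgraph $H$,
\[
\nu(H,G)\le\tau(H,G)\le C\,\nu(H,G)^{20}.
\]
\end{theorem}

The case $\nu=0$ is \cite[Theorem 3.3]{GR}. Here no bound on $\tau$ can be obtained by packing the obstructions of \cite{GR}, since $\tau(H,G)$ can be arbitrarily large while any two obstructions intersect.

Section 2 collects notation and standard facts. Section 3 proves parts (1) and (2) of Theorem \ref{main}. Section 4 proves part (3) and its consequences, and Section 5 proves Theorem \ref{sparse}.

\section{Preliminaries}

\subsection{Graph theory}

Graphs are finite and simple, with vertex set $V$ of size $n$. The subgraph of $H$ induced by $U$ is $H[U]$. A set of vertices is \emph{complete} if its elements are pairwise adjacent. Cluster graphs are the graphs with no induced three-vertex path.

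A graph is \emph{chordal} if it has no induced cycle of length at least four. We use two classical properties of chordal graphs (see \cite{Gol}). Every nonempty induced subgraph has a vertex whose neighborhood in that subgraph is complete. Also, there are subtrees $T_v$ $(v\in V)$ of some tree such that distinct $u,v$ are adjacent exactly when $T_u$ and $T_v$ intersect.

A \emph{separation} is a pair $(L,R)$ of sets with $L\cup R=V$ and no edge between $L\setminus R$ and $R\setminus L$. Its \emph{order} is $|L\cap R|$. Two separations yield two more by \emph{uncrossing}, namely $(L\cap L',R\cup R')$ and $(L\cup L',R\cap R')$, and the sum of the orders is unchanged. A set $Z$ is \emph{well-linked} if every separation satisfies
\[
|L\cap R|\ge\min(|L\cap Z|,|R\cap Z|).
\]
A graph of treewidth $w$ has a separation of order at most $w+1$ with a third or more of $Z$ in each side \cite{RS}. Thus a well-linked set $Z$ forces treewidth at least $|Z|/3-1$.

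A \emph{model} of a graph $\Gamma$ in $H$ consists of disjoint nonempty connected sets $B_\gamma$ $(\gamma\in V(\Gamma))$, called \emph{branch sets}, with an edge of $H$ between $B_\gamma$ and $B_{\gamma'}$ whenever $\gamma\gamma'\in E(\Gamma)$. A \emph{row} or \emph{column} of a model of a grid is the union of the corresponding branch sets. The next two results are needed only in Section 5.

\begin{theorem}[Chuzhoy--Tan \cite{CT}]\label{CT}
There is a function $w(N)=O(N^9\log^{O(1)}N)$ such that every graph of treewidth at least $w(N)$ contains a model of the $N\times N$ grid.
\end{theorem}

\begin{theorem}[Marx--Seymour--Wollan {\cite[2.1]{MSW}}]\label{MSW}
Let $g\ge r\ge1$ and $N>r(g+2r)$. Suppose $H$ contains a model of the $N\times N$ grid and a set $Z_0$ of $r$ vertices, and that no separation $(L,R)$ of order less than $r$ has $Z_0\subseteq L$ and a row contained in $R$. Then $H$ contains a model of the $g\times g$ grid in which each of the first $r$ branch sets of the first column contains a vertex of $Z_0$.
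\end{theorem}

\subsection{Linear algebra}

All matrices are real, and we identify symmetric matrices with quadratic forms. We say that $M$ is \emph{supported on} $G$ if $M=M_G$. The following standard fact is immediate from a Schur complement.

\begin{lemma}[Finsler]\label{finsler}
If $Q$ is a positive semidefinite form and the form $Y$ is positive definite on $\ker Q$, then $Q+\epsilon Y>0$ for all small $\epsilon>0$.
\end{lemma}

Replacing $A$ by $A-\epsilon I$ shows that $\nu(H,G)$ is also the maximum of $n_-(A_H)$ over $\PP_G$. Replacing $A$ by $A+\epsilon I$ shows that $\nu(G)\ge n_-(A_G)$ whenever $A\ge0$. Block diagonal matrices show that $\nu(G)\ge\nu(G[U])+\nu(G[U'])$ for disjoint sets $U,U'$.

\begin{lemma}\label{basic}
We have $\nu(H,G)\le\tau(H,G)$. Moreover, if $(0,k)\in\I(H,G)$, then $\T_k\subseteq\I(H,G)$.
\end{lemma}

\begin{proof}
After deleting a suitable set of $\tau(H,G)$ indices, $A_H$ becomes a direct sum of principal submatrices of $A$. The first claim follows by interlacing.

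Now let $A\in\PP_G$ be such that $M=A_H\ge0$ has a kernel $K$ of dimension $k$, and let $a+z\le k$. Choose a set $S$ of $k$ coordinates such that restriction $K\to\R^S$ is bijective. Split $S$ into sets $S_-,S_0,S_+$ of sizes $a$, $z$, $k-a-z$. Let $D$ be diagonal, with entries $-1$ on $S_-$, $1$ on $S_+$, and $0$ elsewhere. For small $\epsilon>0$ we have $A+\epsilon D\in\PP_G$.

The thresholded matrix $M+\epsilon D$ is negative definite on $\{x\in K:x|_{S_0\cup S_+}=0\}$. It annihilates $\{x\in K:x|_{S_-\cup S_+}=0\}$, and it is positive definite on $\{x\in\R^n:x|_{S_-\cup S_0}=0\}$. These spaces have dimensions $a$, $z$ and $n-a-z$, so $(a,z)\in\I(H,G)$.
\end{proof}

\section{Thresholding by an arbitrary graph}

\begin{proof}[Proof of Theorem \ref{main}(1)]
The second inclusion is in Lemma \ref{basic}. For the first, take a maximal family of disjoint induced three-vertex paths, say $k$ of them. Deleting their vertices leaves a cluster graph, so $3k\ge\tau(G)$. Let $A$ be block diagonal, with the block
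\[
\begin{pmatrix}2&1&1\\1&1&1/2\\1&1/2&1\end{pmatrix}>0
\]
on each path (middle vertex first), and the identity elsewhere. Thresholding removes the entries $1/2$ and leaves a positive semidefinite block of nullity one. Hence $(0,k)\in\I(G)$, and Lemma \ref{basic} applies.
\end{proof}

To prove part (2), we bound the nullity of $A_G$ when $A_G\ge0$ and $G$ has large girth; compare Deaett's work on triangle-free graphs \cite{Dea}. The proof uses the standard localization identity \eqref{ims}. It also uses the idea of removing a net of vertices, which appears in \cite{JTYZZ}.

\begin{proposition}\label{girth}
Given $\Delta\ge1$ and $\epsilon>0$, the following holds for every graph $G$ with maximum degree at most $\Delta$ and sufficiently large girth. If $A>0$ and $A_G\ge0$, then $n_0(A_G)\le(1/3+\epsilon)n$.
\end{proposition}

\begin{proof}
Write $M=A_G=(m_{uv})$. Suppose the girth exceeds $2\ell+2$, where the integer $\ell\ge1$ will depend only on $\Delta$ and $\epsilon$.

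\emph{Step 1: normalization.} Call an edge $uv$ \emph{heavy} if $m_{uv}^2>\frac9{16}m_{uu}m_{vv}$, and a \emph{link} otherwise. Heavy edges are disjoint, since two sharing a vertex would give a negative principal minor of order three. Partition $V$ into \emph{blocks}: the heavy edges and the remaining single vertices. Let $D$ be the block diagonal part of $M$. Its blocks are principal submatrices of $A$, so $D>0$. After a positive diagonal congruence we may assume that $D^{-1}$ has unit diagonal.

Use the inner product $x^tDy$ and its norm $\|\cdot\|$, and write $x_B$ for $x$ with the coordinates outside $B$ set to zero. The vector $h_v=D^{-1}e_v$ is supported on the block $B$ of $v$, has $v$-th coordinate $1$, and satisfies $h_v^tMh_v=\|h_v\|^2=1$. Thus $|x_v|=|h_v^tDx|\le\|x_B\|$. At most one link joins two blocks, so Cauchy--Schwarz gives $|m_{uv}|=|h_u^tMh_v|\le1$ for every link $uv$.

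\emph{Step 2: a local estimate.} Let $x\in\ker M$ with $\|x\|=1$. Then $|x_v|\le1$ and $\sum_vx_v^2\le2$. We claim that for every link $uv$,
\begin{equation}\label{local}
(m_{uv}x_u)^2\le|x_v|+\Delta/\ell^2 .
\end{equation}
Let $d(w)$ be the least number of links on a path from $u$ to $w$ in $G-uv$, or $\infty$ if there is no path. Put $\phi_w=\max(0,1-d(w)/\ell)$ and $y_w=\phi_wx_w$. Then $\phi$ is constant on blocks and changes by at most $1/\ell$ across each link other than $uv$. Since $Mx=0$,
\begin{equation}\label{ims}
y^tMy=-\sum_{ab\in E(G)}m_{ab}x_ax_b(\phi_a-\phi_b)^2 .
\end{equation}
The right side is at most $|x_v|+\ell^{-2}\sum_{ab\in E(G)}|x_ax_b|\le|x_v|+\Delta/\ell^2$.

In $G-uv$, the support of $\phi$ lies within distance $2\ell-1$ of $u$. By the girth assumption it contains no vertex within distance two of $v$ in that graph. Hence $h_v^tMy=m_{uv}x_u$, and \eqref{local} follows from Cauchy--Schwarz.

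\emph{Step 3: propagation.} Put $\eta=\epsilon/(8\Delta)$. Call an edge \emph{strong} if it is heavy, or is a link with $|m_{uv}|\ge\eta$. There is a constant $\kappa=\kappa(\Delta,\epsilon)$ such that every strong edge satisfies
\begin{equation}\label{prop}
|x_u|\le\kappa\,(|x_v|+\Delta/\ell^2)^{1/2}.
\end{equation}
For links this is \eqref{local}. For a heavy edge, put $f=Dx$. Then $f_v=-\sum m_{wv}x_w$, summed over the links $wv$, so $|f_v|\le\Delta(|x_v|+\Delta/\ell^2)^{1/2}$. The entry $\rho=(D^{-1})_{uv}$ satisfies $3/4<|\rho|<1$, and $x=D^{-1}f$ gives $\rho x_u=x_v-(1-\rho^2)f_v$. This proves \eqref{prop}. We also have $|f_v|\le\Delta$ for all $v$, so every block satisfies
\begin{equation}\label{block}
\|x_B\|^2=\sum_{v\in B}x_vf_v\le\Delta\sum_{v\in B}|x_v| .
\end{equation}

\emph{Step 4: counting dimensions.} Consider the components of the graph of strong edges. In each one with at least three vertices, choose at most a third of the vertices so that every vertex is within distance three of a chosen one. To do so, root a spanning tree. Take the root if the depth is at most two, and otherwise take the smallest class of depths modulo three. Let $K'$ consist of the vectors of $\ker M$ that vanish at all chosen vertices. Then $n_0(M)\le n/3+\dim K'$.

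Let $x\in K'$ be a unit vector. Applying \eqref{prop} at most three times and then \eqref{block}, we get $\|x_B\|^2\le\epsilon$ for every block in these components, provided $\ell$ is large enough. Any other component $U$ is a block, or two single vertices joined by a link. Therefore
\[
\tfrac14\|x_U\|^2\le x_U^tMx_U=-\sum_{a\in U,\,b\notin U}m_{ab}x_ax_b\le2\Delta\eta=\tfrac14\epsilon .
\]
So $\|x_B\|^2\le\epsilon$ for all blocks. Choose an orthonormal basis $\psi_1,\dots,\psi_n$ with each vector supported on a block, and let $P$ be the orthogonal projection onto $K'$. Then $\|P\psi_i\|^2\le\epsilon$ for each $i$, and $\dim K'=\sum_i\|P\psi_i\|^2\le\epsilon n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2)]
Choose $\epsilon>0$ with $c(1-\epsilon)>1/3+\epsilon$. For each prime $p\equiv1\pmod4$, there are $(p+1)$-regular graphs of arbitrarily large girth with independence number $\alpha\le2\sqrt p\,n/(p+1)$ \cite{LPS}. An induced cluster subgraph of a triangle-free graph has at most $2\alpha$ vertices. So for a large fixed $p$ we have $\tau(G)\ge(1-\epsilon)n$. Once the girth is large, Proposition \ref{girth} shows that $(0,\lfloor c\tau(G)\rfloor)\notin\I(G)$.
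\end{proof}

\section{Thresholding by a chordal graph}

For chordal graphs we construct a thresholded matrix that is positive semidefinite and has the largest nullity allowed by Lemma \ref{basic}. Its factorization comes from the following covering lemma. The proof is Frank's greedy argument for weighted independent sets \cite{Fra}, applied to the family of complete sets as in the work of Cameron and Hell on independent packings \cite{CH}.

\begin{lemma}\label{cover}
Let $H$ be chordal. There is a list $Q_1,\dots,Q_r$ of complete sets, with repetitions allowed and $r\le n-\tau(H)$, such that every complete set $C$ meets at least $|C|$ terms of the list.
\end{lemma}

\begin{proof}
Consider first any finite family of subtrees of a rooted tree, with nonnegative integer weights. We claim that, for some $r$, there exist
\begin{enumerate}
\item a list of $r$ nodes such that each subtree contains at least as many terms as its weight;
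\item pairwise disjoint subtrees of positive weight whose total weight is at least $r$.
\end{enumerate}
We use induction on the total weight, the case of weight zero being trivial. Among the subtrees of positive weight, choose $T_0$ whose top node $t$ is deepest. Every subtree of positive weight that meets $T_0$ contains $t$. Lower by one the weight of each subtree of positive weight containing $t$, apply the induction hypothesis, and append $t$ to the list. If one of the disjoint subtrees contains $t$, restoring the weights raises their total by one. Otherwise none of them meets $T_0$, and we add $T_0$ to them. This proves the claim.

Now represent $H$ by subtrees $T_v$. For each nonempty complete set $C$, the union $T_C=\bigcup_{v\in C}T_v$ is a subtree; give it weight $|C|$. If $T_{C_1},\dots,T_{C_k}$ are disjoint, then the $C_i$ are disjoint and no edge joins two of them. Hence $\sum_i|C_i|\le n-\tau(H)$. The claim thus gives nodes $t_1,\dots,t_r$ with $r\le n-\tau(H)$. The sets $Q_j=\{v:t_j\in T_v\}$ are complete, and $C$ meets $Q_j$ exactly when $t_j\in T_C$.
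\end{proof}

We now prove Theorem \ref{main}(3) in a stronger form, in which the initial matrix may itself be sparse. Part (3) is the case where the larger graph is complete.

\begin{theorem}\label{chordal}
Let $H$ be a chordal spanning subgraph of $G$. Suppose that any two vertices at distance two in $H$ are adjacent in $G$. Then $\I(H,G)=\T_{\tau(H)}$.
\end{theorem}

\begin{proof}
We know that $\I(H,G)\subseteq\I(H)\subseteq\T_{\tau(H)}$. For the reverse inclusion, take $Q_1,\dots,Q_r$ from Lemma \ref{cover}. Let $B$ be an $n\times r$ matrix with independent indeterminates $b_{vj}$ for $v\in Q_j$, and zeros elsewhere.

Every subset of a complete set $C$ is complete. So Hall's theorem gives distinct indices $j(v)$ with $v\in Q_{j(v)}$ for $v\in C$, and the corresponding minor of $B$ is a nonzero polynomial. Assign real values for which all these minors are nonzero. Then the rows of $B$ indexed by any complete set are linearly independent. The matrix $M=BB^t\ge0$ is supported on $H$, and its kernel $K=\ker B^t$ has dimension at least $\tau(H)$. It remains to find $A\in\PP_G$ with $A_H=M$.

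Let $F$ be the set of pairs at distance two in $H$, and let $\mathcal S$ be the space of symmetric matrices $X=(x_{uv})$ with $XB=0$. We claim that
\begin{equation}\label{nondeg}
X\in\mathcal S\ \text{ and }\ x_{uv}=0\text{ for all }uv\in F\quad\Longrightarrow\quad X_H=0 .
\end{equation}
First, $X_HB=0$. Indeed, if $Q_j$ contains neither $u$ nor a neighbor of $u$, then every term of $(X_HB)_{uj}$ vanishes. Otherwise all of $Q_j$ is within distance two of $u$, and $(X_HB)_{uj}=(XB)_{uj}=0$.

Suppose that the set $U$ of indices of nonzero rows of $X_H$ is nonempty. Choose $u\in U$ whose neighborhood in $H[U]$ is complete. By symmetry of $X_H$, its row $u$ is supported on a complete set. This row gives a linear dependence among the corresponding rows of $B$, which is impossible. So \eqref{nondeg} holds.

In particular, the trace vanishes on the common kernel in $\mathcal S$ of the functionals $X\mapsto x_{uv}$ $(uv\in F)$. Hence there are numbers $y_{uv}$ with $\operatorname{tr}X=\sum_{uv\in F}y_{uv}x_{uv}$ on $\mathcal S$. Taking $X=xx^t$ with $x\in K$, we see that the form $Y(x)=\sum_{uv\in F}y_{uv}x_ux_v$ equals $x^tx$ on $K$. By Lemma \ref{finsler}, $A=M+\epsilon Y>0$ for small $\epsilon>0$. Then $A\in\PP_G$ and $A_H=M$, and Lemma \ref{basic} completes the proof.
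\end{proof}

\noindent{\it Remarks:}
\begin{enumerate}
\item When $G$ is complete, the passage from $M$ to $A$ also follows from the chordal completion theorem of \cite{GJSW}. The argument that $X_HB=0$ forces $X_H=0$ is the nondegeneracy property of chordal graphs studied in \cite{Qi}.
\item Cao and Li \cite{CL} compute $\tau(H)$ in polynomial time for chordal $H$. Their algorithm therefore determines $\I(H)$.
\end{enumerate}

\begin{corollary}\label{band}
Let $b\ge1$ and $n=q(2b+1)+r$ with $0\le r\le2b$. Zeroing the entries with $|i-j|>b$ of an $n\times n$ positive definite matrix can produce exactly $a$ negative and $z$ zero eigenvalues if and only if
\[
a+z\le qb+\max(0,r-b-1).
\]
Every such pair arises from a positive definite matrix whose entries vanish for $|i-j|>2b$.
\end{corollary}

\begin{proof}
The band graph is chordal. Let $U$ induce a cluster graph, and consider an interval of at most $2b+1$ indices. Either the elements of $U$ in it are pairwise adjacent, or two successive ones differ by more than $b$. In both cases there are at most $b+1$ of them. Thus $|U|\le q(b+1)+\min(r,b+1)$. Alternately keeping $b+1$ indices and deleting $b$ attains this bound. Now apply Theorem \ref{chordal}.
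\end{proof}

The next theorem concerns all graphs. It shows that the four-cycle is the only exception to the equivalence between losing one eigenvalue and deleting one vertex.

\begin{theorem}\label{one}
The matrix $A_G$ has at most one nonpositive eigenvalue for every $A>0$ if and only if $\tau(G)\le1$ or $G$ is the disjoint union of a four-cycle and a (possibly empty) cluster graph.
\end{theorem}

\begin{proof}
($\Leftarrow$) By Lemma \ref{basic}, only the four-cycle needs attention. Scale $A$ to have unit diagonal, and partition it according to the two nonadjacent pairs:
\[
A=\begin{pmatrix}P&B\\B^t&Q\end{pmatrix},\qquad A_G=\begin{pmatrix}I&B\\B^t&I\end{pmatrix}.
\]
Since $B^tP^{-1}B<Q$, we have $(\det B)^2<\det P\det Q\le1$. So one of the singular values $\sigma_1,\sigma_2$ of $B$ is less than $1$. At least three of the eigenvalues $1\pm\sigma_i$ of $A_G$ are therefore positive.

($\Rightarrow$) Suppose $\nu(G)\le1$. Then $G$ does not contain two disjoint induced three-vertex paths. If $G$ is chordal, Theorem \ref{main}(3) gives $\tau(G)\le1$. Otherwise $G$ has an induced cycle of length four or five, since longer cycles contain two such paths. Length five is impossible, because $J$ thresholded by a five-cycle has the double eigenvalue $1+2\cos(4\pi/5)<0$.

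So let $1,2,3,4$ be an induced cycle, and suppose that a vertex $5$ has a neighbor on it. Up to symmetry there are three cases. In each we give a positive semidefinite matrix on these five vertices that has two negative eigenvalues after thresholding.
\begin{enumerate}
\item The vertex $5$ is adjacent to both $1$ and $3$, and possibly to others. Take the Gram matrix of $(1,1),(1,0),(1,-2),(1,0),(0,1)$. After thresholding, the block on $\{2,4,5\}$ is $I_3$, with Schur complement $-I_2$.
\item Its only neighbor on the cycle is $1$. Take the Gram matrix of $(1,0)$, $(1,2)$, $(0,1)$, $(-1,2)$, $(1,0)$. The same block is now $\operatorname{diag}(5,5,1)$, with Schur complement $\operatorname{diag}(-2/5,-3/5)$.
\item Its neighbors on the cycle are exactly $1$ and $2$. Take $J$. On the vectors $(1,-1,1,-1,0)$ and $(2,2,-1,-1,-4)$, the thresholded form has matrix $-4I_2$.
\end{enumerate}
Each case contradicts $\nu(G)\le1$, so the four-cycle is a component of $G$. It contains an induced three-vertex path, and hence the rest of $G$ contains none.
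\end{proof}

\noindent{\it Remark:} A disjoint union of four-cycles has $\nu=\tau/2$. Hence the infimum of $\nu(G)/\tau(G)$ lies in $[1/3,1/2]$, and we do not determine it. Theorem \ref{main}(2) concerns the occurrence of \emph{all} pairs $(a,z)$ with a given sum.

\section{Thresholding of sparse positive definite matrices}

Fix a spanning subgraph $H$ of $G$, and call the edges of $G$ outside $H$ \emph{removed}. A path in $H$ is \emph{bad} if its ends form a removed edge. Bad paths are the obstructions used in \cite[Theorem 3.3]{GR}, and $\tau(H,G)$ is the least number of vertices meeting all of them. For $U\subseteq V$, let $\tau(U)$ be the least number of vertices meeting all bad paths in $H[U]$, and let $\pi(U)$ be the largest number of disjoint bad paths in $H[U]$. Separations and models refer to $H$.

We show that a large value of $\tau(V)$ forces either many disjoint bad paths or many removed edges attached to a grid. The first two lemmas turn each of these structures into nonpositive eigenvalues.

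\begin{lemma}\label{transfer}
Let $(B_\gamma)$ be a model of $\Gamma$ in $H$, and let $Q\ge0$ be supported on $\Gamma$. Let $s_it_i$ be removed edges with $s_i\in B_{\gamma_i}$ and $t_i\in B_{\gamma_i'}$. If some form $\sum_ic_i\xi_{\gamma_i}\xi_{\gamma_i'}$ is positive definite on $\ker Q$, then $\nu(H,G)\ge\dim\ker Q$. In particular, $\nu(H,G)\ge\pi(V)$.
\end{lemma}

\begin{proof}
Let $\Lambda(x)$ be the sum of $(x_u-x_v)^2$ over the edges of $H$ inside branch sets, plus the sum of $x_v^2$ over the vertices outside all branch sets. Its kernel consists of the vectors that are constant on each branch set and zero elsewhere. We identify it with $\R^{V(\Gamma)}$.

In $Q$, replace each $\xi_\gamma^2$ by $x_v^2$ for some $v\in B_\gamma$. Replace each mixed term $\xi_\gamma\xi_{\gamma'}$ by $x_ux_v$ for some edge $uv$ of $H$ between $B_\gamma$ and $B_{\gamma'}$. The resulting form $\widetilde Q$ is supported on $H$ and restricts to $Q$ on $\ker\Lambda$. Put $Y=\sum_ic_ix_{s_i}x_{t_i}$.

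Applying Lemma \ref{finsler} on $\ker\Lambda$ and then on $\R^n$ gives $\epsilon,\delta>0$ with $A=\Lambda+\delta(\widetilde Q+\epsilon Y)\in\PP_G$. The form $A_H=\Lambda+\delta\widetilde Q$ vanishes on $\ker Q$, so it has at least $\dim\ker Q$ nonpositive eigenvalues. For the last assertion, take disjoint bad paths as the branch sets of an edgeless graph, with $Q=0$ and $c_i=1$.
\end{proof}

Paths in a grid cannot cross without meeting, but linear combinations can carry values past each other, as in network coding \cite{ACLY}. We implement this with products of positive definite matrices, which were studied in general by Ballantine \cite{Bal}.

\begin{lemma}\label{grid}
Let $s_1t_1,\dots,s_mt_m$ be disjoint removed edges, and put $r=2m$. Suppose $H$ contains a model of the grid with $r$ rows and $4r+1$ columns in which each branch set of the first column contains one of the $s_i,t_i$. Then $\nu(H,G)\ge m$.
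\end{lemma}

\begin{proof}
Let $\xi^0,\dots,\xi^{4r}\in\R^r$ be the variables in the successive columns. Let $P_1,\dots,P_{4r}$ be positive definite and block diagonal, with blocks of size one or two on consecutive rows. The identity
\[
(y-Px)^tP^{-1}(y-Px)=y^tP^{-1}y-2x^ty+x^tPx
\]
shows that the positive semidefinite form
\[
Q=\sum_{j=1}^{4r}(\xi^j-P_j\xi^{j-1})^tP_j^{-1}(\xi^j-P_j\xi^{j-1})+\sum_{i=1}^m(\xi^{4r}_{2i-1}-\xi^{4r}_{2i})^2
\]
is supported on the grid. Next, all four factors in
\[
\begin{pmatrix}1&-1\\-1&2\end{pmatrix}\begin{pmatrix}5&0\\0&1\end{pmatrix}\begin{pmatrix}4&5\\5&10\end{pmatrix}\begin{pmatrix}1&-1\\-1&2\end{pmatrix}=\begin{pmatrix}0&15\\-5&0\end{pmatrix}
\]
are positive definite. So four consecutive matrices $P_j$ can perform any set of disjoint adjacent transpositions, up to nonzero scalar factors.

Every permutation of $r$ objects is obtained in $r$ such rounds, by odd--even transposition sorting \cite[\S5.3.4]{Knu}. We can therefore make $P_{4r}\cdots P_1$ a monomial matrix that sends the rows of $s_i$ and $t_i$ to rows $2i-1$ and $2i$. Label the coordinates of $\xi^0$ by the $s_i$ and $t_i$. A vector of $\ker Q$ is determined by $\xi^0$, subject only to relations $\xi^0_{t_i}=c_i\xi^0_{s_i}$ with $c_i\ne0$. Thus $\dim\ker Q=m$, and $\sum_ic_i\xi^0_{s_i}\xi^0_{t_i}=\sum_i(c_i\xi^0_{s_i})^2$ is positive definite on $\ker Q$. Apply Lemma \ref{transfer}.
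\end{proof}

The remaining two lemmas are combinatorial. They use the minimal counterexample and uncrossing arguments familiar from Erd\H{o}s--P\'osa theorems (see, for example, \cite{Reed}).

\begin{lemma}\label{linked}
Let $\theta\ge2$ be even. If $\tau(V)>3\theta\pi(V)$, then there are $\theta/2$ disjoint removed edges whose ends form a well-linked set in $H$.
\end{lemma}

\begin{proof}
Choose a minimal set $U$ with $\pi(U)\ge1$ and $\tau(U)>\theta(3\pi(U)-1)$. A set that is well-linked in $H[U]$ is well-linked in $H$, so we may assume $U=V$. In particular $\tau(V)>2\theta$. Call a set \emph{clean} if it contains no bad path.

(a) \emph{Every separation $(L,R)$ of order less than $\theta$ has a clean side.} Otherwise $\pi_1=\pi(L\setminus R)$ and $\pi_2=\pi(R\setminus L)$ are both less than $\pi(V)$, and $\pi_1+\pi_2\le\pi(V)$. Minimality then gives the contradiction
\[
\tau(V)\le\theta+\theta\max(3\pi_1-1,0)+\theta\max(3\pi_2-1,0)\le\theta(3\pi(V)-1).
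\]

Call a set $X$ \emph{free} if $|L\cap X|\le|L\cap R|$ for every separation with $L$ clean. By (a), a free set of size $\theta$ is well-linked.

(b) \emph{If $|X|\le\theta$ and $X$ is not free, then some separation of order less than $|X|$ has a clean left side containing $X$.} Indeed, if $(L,R)$ violates freeness, then $(L\cup X,R)$ has order less than $|X|$. The set $R$ is not clean, since otherwise $L\cap R$ would meet every bad path. So $L\cup X$ is clean by (a).

The empty set is free. It thus suffices to enlarge any free set $X$ with $|X|\le\theta-2$ by the two ends of a removed edge disjoint from $X$. Among the separations $(L,R)$ of order at most $|X|$ with $L\supseteq X$ clean, choose one with $|L|$ largest. One exists, since $(X,V)$ qualifies by (a). Some bad path avoids $L\cap R$, and hence avoids $L$. Let $s,t$ be its ends.

Suppose $X\cup\{s\}$ is not free. By (b), there is a separation $(L',R')$ of order at most $|X|$ with $L'\supseteq X\cup\{s\}$ clean. Since $X$ is free, $(L\cap L',R\cup R')$ has order at least $|X|$. So $(L\cup L',R\cap R')$ has order at most $|X|$. Some bad path avoids both $L\cap R$ and $L'\cap R'$, and it lies in $R\cap R'$. By (a), $L\cup L'$ is clean, contrary to the choice of $L$. Thus $X\cup\{s\}$ is free, and so is $X\cup\{t\}$.

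Finally, suppose $X\cup\{s,t\}$ is not free. By (b), there is a separation $(L',R')$ with $L'\supseteq X\cup\{s,t\}$ clean, whose separator $S=L'\cap R'$ has at most $|X|+1$ elements. Let $L_1$ be the component of $H[L']$ containing $s$, and put $L_2=L'\setminus L_1$. As $L'$ is clean, $t\in L_2$. Each $(L_i,(V\setminus L_i)\cup S)$ is a separation of order $|L_i\cap S|$ with a clean left side. Freeness of $X\cup\{s\}$ and $X\cup\{t\}$ gives $|L_i\cap X|+1\le|L_i\cap S|$ for $i=1,2$. Adding yields $|X|+2\le|S|$, a contradiction.
\end{proof}

\begin{lemma}\label{rooted}
Let $g\ge r\ge1$ and $N=r(g+2r)+1$. Suppose $Z$ is well-linked in $H$ and $|Z|\ge3w(N)+3$. Then the conclusion of Theorem \ref{MSW} holds for every $Z_0\subseteq Z$ of size $r$.
\end{lemma}

\begin{proof}
We may assume that $H$ is edge-minimal subject to $Z$ being well-linked. Its treewidth is at least $w(N)$, so it contains a model of the $N\times N$ grid. Note that $N\ge4r$. Suppose a separation $(L,R)$ has a row in $R$, and $S^*\supseteq L\cap R$ has fewer than $N$ elements. Some row and some column avoid $S^*$. The union of all such rows and columns is connected and meets the given row, so it lies in $R\setminus L$.

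We claim that no separation of order less than $2r$ has $Z$ in its left side and a row in its right side. Otherwise, choose such an $(L,R)$ with $S=L\cap R$ smallest, and then with $|L|$ largest. By the preceding observation, $R\setminus L$ contains an edge $uv$. By edge-minimality, $H-uv$ has a separation $(L',R')$ whose separator $S'$ satisfies
\begin{equation}\label{viol}
|S'|<\min(|L'\cap Z|,|R'\cap Z|).
\end{equation}
One end of $uv$ lies in $L'\setminus R'$ and the other in $R'\setminus L'$.

The pair $(L'\cup R,(R'\cap L)\cup S)$ is a separation of $H$ of order $|S|+|S'\setminus R|$. Its sides contain $L'\cap Z$ and $R'\cap Z$ respectively. Its order therefore exceeds $|S'|$, that is, $|S'\cap R|<|S|$. Hence $S^*=S\cup(S'\cap R)\cup\{u\}$ has fewer than $N$ elements. A row avoiding $S^*$ lies in $R\setminus L$, avoids $S'$, and is connected in $H-uv$. Exchanging $L'$ and $R'$ if necessary, we may assume that it lies in $R'$.

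Let $v'$ be the end of $uv$ in $R'\setminus L'$. Then $(L\cup L'\cup\{v'\},R\cap R')$ is a separation of $H$ with a row on the right and a left side strictly containing $L$. By the choice of $(L,R)$, its order is at least $|S|+1$. So $(L\cup L',R\cap R')$ has order at least $|S|$. Uncrossing in $H-uv$ shows that $(L\cap L',R\cup R')$ has order at most $|S'|$. This is a separation of $H$, because $u,v\in R$, and its sides contain $L'\cap Z$ and $R'\cap Z$. By \eqref{viol}, this contradicts well-linkedness and proves the claim.

Now suppose a separation $(L,R)$ of order less than $r$ has $Z_0\subseteq L$ and a row in $R$. Well-linkedness gives $|R\cap Z|<r$. Then $(L\cup Z,R)$ has order less than $2r$, contrary to the claim. So Theorem \ref{MSW} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sparse}]
The first inequality is in Lemma \ref{basic}. Write $\nu=\nu(H,G)$, and put
\[
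m=\nu+1,\qquad r=2m,\qquad g=4r+1,\qquad N=r(g+2r)+1 .
\]
Let $\theta$ be the least even integer that is at least $\max(r,3w(N)+3)$.

Suppose $\tau(H,G)>3\theta\nu$. Since $\nu\ge\pi(V)$, Lemma \ref{linked} gives $\theta/2$ disjoint removed edges whose ends form a well-linked set. Apply Lemma \ref{rooted} to the ends of $m$ of them, and keep the first $r$ rows of the resulting model. Lemma \ref{grid} then gives $\nu\ge m$, which is false.

Hence $\tau(H,G)\le3\theta\nu$. Since $N=O(m^2)$, Theorem \ref{CT} gives $\theta=O(m^{19})$, and the result follows.
\end{proof}

\noindent{\it Remarks:}
\begin{enumerate}
\item Let $H$ be the grid with $m$ rows and $4m+1$ columns. Form $G$ by joining the left end of row $i$ to the right end of row $m+1-i$, for each $i$. By planarity, any two bad paths intersect. On the other hand, the construction in Lemma \ref{grid}, with the order-reversing permutation and without the second sum in $Q$, gives $\nu(H,G)\ge m$. Deleting the first column shows that $\nu(H,G)=\tau(H,G)=m$.
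\item The exponent $20$ comes from Theorems \ref{CT} and \ref{MSW}, and we do not claim that it is optimal. A better grid theorem, such as the one in the recent preprint \cite{Haj}, lowers it.
\end{enumerate}

\end{document}
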